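\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{A short proof of small-data exponential stabilization for the
KdV--KdV system with time-varying boundary delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capistrano--Filho, Chentouf, Gonzalez Martinez and Mu\~noz recently studied
the KdV--KdV system on an interval of length $L<\sqrt3\pi$, with a boundary
damping that dominates a delayed feedback term. They showed that data below an
explicit energy threshold generate unique global solutions which decay
exponentially. We give a simpler proof with the same threshold and constants.
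It uses one differential inequality, for a linear problem without delay, twice.
With a decreasing exponential weight, the inequality solves a truncated system
on any time interval by a single contraction. With an increasing weight, it
gives the decay and shows that the truncation never acts. The delay only has to
be nonnegative, bounded and locally Lipschitz, with derivative at most $d<1$.
\end{abstract}

\section{Introduction}

A boundary feedback with a time-varying delay was proposed for the KdV--KdV
system in \cite{CCGM1}, together with a Lyapunov functional that proves the
decay of the linearized energy. The nonlinear problem was then settled for
small data in \cite[Theorem 1.3]{CCGM2}. The purpose of this note is to give a
simpler proof of the latter theorem. The model comes from \cite{BCS}, and
feedbacks without delay were analyzed in \cite{PR,CPR}.

Most of the proof in \cite{CCGM2}, the only one known to us, goes into
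constructing the solution. The delay is encoded in a transport equation, and
the resulting non-autonomous system is handled by Kato's theory. Linear
estimates that are uniform in the starting time then lead to local solutions, a
blow-up alternative and a continuation argument. The perturbative variant
sketched in \cite[Remark 5.2]{CCGM2} rests on the same construction, and it
does not retain the rate or the threshold. Here these stages are replaced by
one fixed point, in which the delayed trace and the nonlinear flux are both
inputs of an autonomous linear problem.

\subsection{Setting}

For $t>0$ and $x\in(0,L)$, the system reads
\begin{equation}\label{eq:KdV}
\begin{cases}
\eta_t+\omega_x+\omega_{xxx}+(\eta\omega)_x=0,\\
\omega_t+\eta_x+\eta_{xxx}+\omega\omega_x=0,\\
\eta(t,0)=\eta(t,L)=\omega(t,0)=\omega(t,L)=\eta_x(t,0)=0,\\
\omega_x(t,L)=-\alpha\eta_x(t,L)+\beta\eta_x(t-\tau(t),L),\\
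(\eta,\omega)(0,\cdot)=U_0,\qquad \eta_x(\cdot,L)=h_0\ \text{ on }(-\tau(0),0).
\end{cases}
\end{equation}
Given constants $M>0$ and $0\le d<1$, our hypotheses on the delay and the gains are
\begin{gather}
\tau\text{ is locally Lipschitz on }[0,\infty),\qquad 0\le\tau\le M,\qquad
\dot\tau\le d\ \text{ a.e.},\label{eq:tau}\\
\beta\ne0,\qquad (2\alpha-|\beta|)(1-d)>|\beta|.\label{eq:gain}
\end{gather}
In particular, $\alpha>0$. We put
\[
U=(\eta,\omega),\qquad JU=(\omega,\eta),\qquad
F(U)=\left(\eta\omega,\tfrac12\omega^2\right),
\]
and work in the spaces
\[
X_0=L^2(0,L)^2,\qquad B_T=C([0,T];X_0)\cap L^2(0,T;H_0^1(0,L)^2).
\]
For scalar or vector functions of $x$, the $L^2$ norm and inner product are
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ is the
supremum of the Euclidean length. Every such function $w$ of class $H_0^1$ satisfies
\begin{equation}\label{eq:sob}
\|w\|\le\frac L\pi\|w_x\|,\qquad \|w\|_\infty^2\le\|w\|\,\|w_x\|.
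\end{equation}
The first inequality is Poincar\'e's, and the second comes from
$|w(x)|^2=\int_0^xw\cdot w_x-\int_x^Lw\cdot w_x$.

We regard the trace $a=\eta_x(\cdot,L)$ as a second unknown. A function
$a\in L^2(0,T)$ is extended to $(-\tau(0),0)$ by the history
$h_0\in L^2(-\tau(0),0)$, and we write $a_\tau(t)=a(t-\tau(t))$. Since
$s\mapsto s-\tau(s)$ is locally Lipschitz with derivative at least $1-d$, a
change of variables gives
\begin{equation}\label{eq:cv}
(1-d)\int_0^tg(s-\tau(s))\,ds\le\int_{-\tau(0)}^{t-\tau(t)}g(s)\,ds
\qquad\text{for every Borel function }g\ge0.
\end{equation}
Thus $a_\tau$ is a well-defined element of $L^2(0,T)$. The energy is
\[
E(t)=\frac12\|U(t)\|^2+\frac{|\beta|}2\int_{t-\tau(t)}^ta(s)^2\,ds.
\]

System \eqref{eq:KdV} is obtained by setting $G=F(U)$ and $b=a_\tau$ in the
following linear problem for the pair $(U,a)$:
\begin{equation}\label{eq:lin}
\begin{cases}
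U_t+J(U_x+U_{xxx})+G_x=0,\qquad U(0,\cdot)=U_0,\\
U(t,0)=U(t,L)=0,\qquad \eta_x(t,0)=0,\qquad U_x(t,L)=(a,\beta b-\alpha a).
\end{cases}
\end{equation}
As is customary for semigroups, we interpret it after one integration in time.

\begin{definition}\label{def:sol}
Let $(U_0,G,b)\in X_0\times L^2(0,T;X_0)\times L^2(0,T)$. A pair
$(U,a)\in B_T\times L^2(0,T)$ is a \emph{solution} of \eqref{eq:lin} if, for
every $t\in[0,T]$, the function $W(t)=(W_1,W_2)(t)=\int_0^tU\,ds$ satisfies
\begin{gather}
U(t)-U_0+J(W_x+W_{xxx})(t)+\partial_x\int_0^tG\,ds=0
\quad\text{in }\mathcal D'(0,L)^2,\label{eq:W1}\\
\partial_xW_1(t,0)=0,\qquad W_x(t,L)=\int_0^t(a,\beta b-\alpha a)\,ds.\label{eq:W2}
\end{gather}
It is a solution of \eqref{eq:KdV} if this holds with $G=F(U)$ and $b=a_\tau$.
\end{definition}

Here $F(U)\in L^2(0,T;X_0)$, because $\|F(U)\|\le\|U\|\,\|U\|_\infty$. The
traces in \eqref{eq:W2} exist because \eqref{eq:W1} places $W_{xxx}(t)$ in
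$H^{-1}$, while $H^2(0,L)\subset C^1([0,L])$ and
\begin{equation}\label{eq:H2}
\|w\|_{H^2}\le C\left(\|w\|_{H^1}+\|w_{xxx}\|_{H^{-1}}\right).
\end{equation}
To see \eqref{eq:H2}, write $w_{xxx}=g_x$ with $\|g\|\le C\|w_{xxx}\|_{H^{-1}}$,
and bound the constant $w_{xx}-g$ by pairing it with a fixed test function of
integral one.

The next definition is that of \cite[Definition 1.2]{CCGM2}.

\begin{definition}\label{def:adm}
Positive numbers $\mu_1,\mu_2$ with $\mu_1L<1$ form an \emph{admissible} pair when
\[
\Psi=\begin{pmatrix}
-2\alpha+|\beta|(1+\mu_2)+\mu_1L(1+\alpha^2)&\beta(1-\mu_1L\alpha)\\
\beta(1-\mu_1L\alpha)&\mu_1L\beta^2-|\beta|(1-d)
\end{pmatrix}
\]
is negative definite.
\end{definition}

By \eqref{eq:gain}, this matrix is negative definite at $\mu_1=\mu_2=0$, so all
sufficiently small positive pairs are admissible.

\subsection{Main result}

Let $0<L<\sqrt3\pi$, let $(\mu_1,\mu_2)$ be admissible, and let $\lambda$ satisfy
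\begin{equation}\label{eq:lambda}
0<\lambda<\frac{\mu_1(3\pi^2-L^2)}{L^2(1+\mu_1L)},\qquad e^{\lambda M}\le1+\mu_2.
\end{equation}
These assumptions, along with \eqref{eq:tau} and \eqref{eq:gain}, are in force
in the rest of the note. They make the following constants positive:
\begin{gather*}
\delta=\frac{\mu_1(3\pi^2-L^2)-\lambda L^2(1+\mu_1L)}{2\pi^2},\\
K=\frac14\Big(\frac L\pi\Big)^{1/2}+\mu_1\Big(\frac L\pi\Big)^{3/2},\qquad
\zeta=\frac{1+\max\{\mu_1L,\mu_2\}}{1-\mu_1L}.
\end{gather*}

\begin{theorem}[Global solutions and decay for small data]\label{th:main}
Under the above assumptions, let $U_0\in X_0$ and $h_0\in L^2(-\tau(0),0)$ be such that
\[
E(0)<\frac{\delta^2}{2\zeta K^2},\qquad\text{that is,}\qquad
\theta:=\frac{K\sqrt{2\zeta E(0)}}{\delta}<1.
\]
Then \eqref{eq:KdV} has exactly one global solution with $U\in B_T$ for all
$T>0$. This solution obeys $E(t)\le\zeta E(0)e^{-\lambda t}$ for all $t\ge0$, and
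\begin{equation}\label{eq:mest}
\sup_{t\ge0}\|U(t)\|+\Big(\int_0^\infty\|U_x\|^2\,dt\Big)^{1/2}
\le\sqrt{2\zeta E(0)}
+\sqrt{\frac{(1+\max\{\mu_1L,\mu_2\})E(0)}{\delta(1-\theta)}}.
\end{equation}
\end{theorem}

This contains \cite[Theorem 1.3]{CCGM2}. That theorem assumes in addition that
$\tau\in W^{2,\infty}_{\rm loc}$ and $\inf\tau>0$. In place of
$e^{\lambda M}\le1+\mu_2$ it requires $\lambda M<\mu_2(1-d)/(1+\mu_2)$, which is
stronger because $\mu_2/(1+\mu_2)\le\log(1+\mu_2)$. It is phrased in terms of
mild solutions, and Proposition \ref{pr:mild} checks that these are exactly the
solutions of Definition \ref{def:sol}, with the same energy.

The observation behind the proof is that $F$, restricted to a ball of $L^2$,
has a globally Lipschitz extension from the uniform norm to the $L^2$ norm. The
linear problem gains one derivative, which is more than enough to control the
uniform norm. Hence the truncated system can be solved on a whole time interval
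at once, like an ordinary differential equation with a Lipschitz vector field.

Several ingredients are borrowed, and we include their proofs. The multiplier,
the matrix $\Psi$ and the boundary lifting in Section \ref{sec:lin} appear in
\cite{CCGM1}, and the undelayed generator in \cite{CPR}. The cubic estimate of
Lemma \ref{lem:cubic}, and its absorption by a continuity argument, are due to
\cite{CCGM2}. Sources in divergence form are familiar for odd-order equations;
see, for instance, \cite{BF}. Contractions in exponentially weighted norms go
back to Bielecki \cite{Bie}. Paolucci \cite{Pao} combines them with the
substitution \eqref{eq:cv} to treat possibly vanishing delays, for bounded
feedback operators and Lipschitz nonlinearities. Aigner \cite{Aig} uses weighted
$L^2$ spaces and a truncation by projection in the study of boundary delays.
Our truncation adapts Lindenstrauss's Lipschitz retraction of $\ell^\infty$ onto
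$c_0$; see \cite[Chapter 1]{BL}.

Section \ref{sec:lin} treats the linear problem \eqref{eq:lin}, and Section
\ref{sec:nl} solves the truncated system. Theorem \ref{th:main} is proved in
Section \ref{sec:proof}. Section \ref{sec:end} compares the two notions of
solution and closes with some comments.

\section{Well-posedness of the linear problem without delay}\label{sec:lin}

We use the single multiplier $U^\sharp=U+\mu_1xJU$ and its quadratic form
$Q(U)=\frac12\langle U,U^\sharp\rangle$, for which
\begin{equation}\label{eq:Q}
\frac{1-\mu_1L}2\|U\|^2\le Q(U)\le\frac{1+\mu_1L}2\|U\|^2.
\end{equation}

\begin{proposition}[Linear estimate]\label{pr:lin}
For $(U_0,G,b)\in X_0\times L^2(0,T;X_0)\times L^2(0,T)$, problem
\eqref{eq:lin} has a unique solution $(U,a)\in B_T\times L^2(0,T)$, which
depends linearly and continuously on the data. The function $Q(t)=Q(U(t))$ is
absolutely continuous, and almost everywhere
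\begin{equation}\label{eq:key}
Q'+\lambda Q+\delta\|U_x\|^2+\frac{|\beta|}2(1+\mu_2)a^2
\le\frac{|\beta|}2(1-d)b^2+\langle G,(U^\sharp)_x\rangle.
\end{equation}
In particular,
\begin{equation}\label{eq:key2}
Q'+\frac\delta2\|U_x\|^2+\frac{|\beta|}2(1+\mu_2)a^2
\le\frac{|\beta|}2(1-d)b^2+\frac9{2\delta}\|G\|^2.
\end{equation}
\end{proposition}

The proof quotes one textbook result
\cite[Theorem 1.4.3 and Corollary 4.2.5]{Pazy}. If $A$ is a densely defined
dissipative operator on a Hilbert space $X$ and $I-A$ is onto, then $V'=AV+f$
has a solution in $C^1([0,T];X)\cap C([0,T];D(A))$ for each initial value in
$D(A)$ and each $f\in C^1([0,T];X)$.

\begin{proof}
For $U\in(H^3\cap H_0^1)^2$ with $\eta_x(0)=0$, integration by parts gives
\begin{equation}\label{eq:ibp}
\begin{aligned}
\langle J(U_x+U_{xxx}),U\rangle
&=\int_0^L(\eta\omega-\eta_x\omega_x)_x\,dx=-\eta_x(L)\omega_x(L),\\
\langle J(U_x+U_{xxx}),xJU\rangle
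&=-\frac12\|U\|^2-\langle U_{xx},U+xU_x\rangle
=\frac32\|U_x\|^2-\frac12\|U\|^2-\frac L2|U_x(L)|^2.
\end{aligned}
\end{equation}

\noindent\textit{Step 1. Smooth data.}
Let $AU=-J(U_x+U_{xxx})$ on the dense subspace
\[
D(A)=\{U\in(H^3\cap H_0^1)^2:\ \eta_x(0)=0,\ \omega_x(L)=-\alpha\eta_x(L)\}
\]
of $X_0$. By \eqref{eq:ibp}, $\langle AU,U\rangle=-\alpha\eta_x(L)^2\le0$, so
$I-A$ is injective. For $f\in X_0$, the $H^3$ solutions of the differential
system $U+J(U_x+U_{xxx})=f$ form an affine space of dimension six, on which
$D(A)$ imposes six linear conditions. Hence $I-A$ is also onto.

Suppose that $U_0$, $G$ and $b$ are smooth with compact support in $(0,L)$,
$(0,T)\times(0,L)$ and $(0,T)$, respectively. The substitution
$U=V+\beta b(t)\,(0,x(x-L)/L)$ turns \eqref{eq:lin} into $V'=AV+f$, $V(0)=U_0$,
with $f$ smooth. So \eqref{eq:lin} has a classical solution, with
$a=\eta_x(\cdot,L)$. Pairing the equation with $U^\sharp$ and using
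\eqref{eq:ibp}, we find
\begin{equation}\label{eq:id}
Q'+\frac{\mu_1}2\left(3\|U_x\|^2-\|U\|^2\right)=q(a,b)+\langle G,(U^\sharp)_x\rangle,
\end{equation}
where
\begin{align*}
q(a,b)&=a(\beta b-\alpha a)+\frac{\mu_1L}2\left(a^2+(\beta b-\alpha a)^2\right)\\
&=\frac12(a,b)\Psi(a,b)^T-\frac{|\beta|}2(1+\mu_2)a^2+\frac{|\beta|}2(1-d)b^2.
\end{align*}
The term containing $\Psi$ is nonpositive. By \eqref{eq:sob}, \eqref{eq:Q} and
the definition of $\delta$,
\[
\frac{\mu_1}2\left(3\|U_x\|^2-\|U\|^2\right)\ge\lambda Q+\delta\|U_x\|^2.
\]
Thus \eqref{eq:id} implies \eqref{eq:key}. Since
$\|(U^\sharp)_x\|\le(1+\mu_1L+\mu_1L/\pi)\|U_x\|\le3\|U_x\|$, Young's inequality
then gives \eqref{eq:key2}.

\medskip
\noindent\textit{Step 2. General data.}
Integrating \eqref{eq:key2} shows that the linear map
$(U_0,G,b)\mapsto(U,a)$ of Step 1 is bounded from
$X_0\times L^2(0,T;X_0)\times L^2(0,T)$ to $B_T\times L^2(0,T)$. Extend it by
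density. Equation \eqref{eq:W1} passes to the limit. By \eqref{eq:W1} and
\eqref{eq:H2}, the approximations of $W(t)$ converge in $H^2$, so \eqref{eq:W2}
is preserved too. In \eqref{eq:id}, $Q$ converges uniformly and every term other
than $Q'$ converges in $L^1(0,T)$. Therefore the limit $Q$ is absolutely
continuous and satisfies \eqref{eq:id}, hence also \eqref{eq:key} and
\eqref{eq:key2}.

\medskip
\noindent\textit{Step 3. Uniqueness.}
For zero data, \eqref{eq:W1} and \eqref{eq:W2} give $W(t)\in D(A)$ and
$W'=U=AW$. Then $(\|W\|^2)'=2\langle AW,W\rangle\le0$ and $W(0)=0$. So $W=0$,
whence $U=0$ and $a=0$.
\end{proof}

\section{The truncated nonlinear system}\label{sec:nl}

\begin{lemma}[Truncation]\label{lem:cut}
For each $R>0$ there is a map $F_R\colon C([0,L])^2\to X_0$ such that
$F_R(U)=F(U)$ whenever $\|U\|\le R$, and
\[
\|F_R(U)-F_R(\widetilde U)\|\le5R\,\|U-\widetilde U\|_\infty
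\qquad\text{for all }U,\widetilde U.
\]
\end{lemma}

\begin{proof}
We move a function $u\in C([0,L])$ toward zero by its uniform distance to the
$L^2$ ball:
\begin{gather*}
k(u)=\inf\{\|u-w\|_\infty:\ w\in C([0,L]),\ \|w\|\le R\},\\
Pu=\max\{u-k(u),\,\min\{u+k(u),0\}\}.
\end{gather*}
If $\|u\|\le R$, then $k(u)=0$ and $Pu=u$. The distance $k$ is $1$-Lipschitz, so
$\|Pu-P\tilde u\|_\infty\le2\|u-\tilde u\|_\infty$. For any $u$ and any
$\varepsilon>0$, some $w$ in the ball satisfies
$|Pu|=(|u|-k(u))_+\le|w|+\varepsilon$ pointwise, so $\|Pu\|\le R$. It follows that
\[
\|Pu\,Pv-P\tilde u\,P\tilde v\|
\le2R\left(\|u-\tilde u\|_\infty+\|v-\tilde v\|_\infty\right).
\]
Set $F_R(\eta,\omega)=F(P\eta,P\omega)$. Its two components have Lipschitz
constants at most $4R$ and $2R$, and $\sqrt{20}<5$.
\end{proof}

By the \emph{truncated system} we mean \eqref{eq:lin} with $G=F_R(U)$ and $b=a_\tau$.

\begin{proposition}[Global solvability]\label{pr:trunc}
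For all $R,T>0$, $U_0\in X_0$ and $h_0\in L^2(-\tau(0),0)$, the truncated system
has exactly one solution on $[0,T]$.
\end{proposition}

\begin{proof}
Put $\gamma=9(5R)^2/(2\delta)$, and define $\sigma>0$ by
$\sqrt{\sigma\delta(1-\mu_1L)}=(1+\mu_2)\gamma$. By \eqref{eq:Q} and
\eqref{eq:sob}, every $U\in H_0^1(0,L)^2$ satisfies
\begin{equation}\label{eq:sigma}
\sigma Q(U)+\frac\delta2\|U_x\|^2\ge\sqrt{\sigma\delta(1-\mu_1L)}\,\|U\|\,\|U_x\|
\ge(1+\mu_2)\gamma\|U\|_\infty^2.
\end{equation}
Equip the Banach space $Y=L^2(0,T;C([0,L])^2)\times L^2(0,T)$ with the norm
\[
\|(V,c)\|_Y^2=\int_0^Te^{-\sigma t}\Big(\gamma\|V\|_\infty^2+\frac{|\beta|}2c^2\Big)dt.
\]
Let $\Gamma(V,c)\in B_T\times L^2(0,T)\subset Y$ be the solution of
\eqref{eq:lin} with data $(U_0,F_R(V),c_\tau)$. The fixed points of $\Gamma$ are
precisely the solutions of the truncated system.

Now let $(V,c)$ denote the difference of two elements of $Y$, and $(U,a)$ the
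difference of their images. Then $U(0)=0$, and $c$ vanishes at negative times.
Inequality \eqref{eq:key2} and Lemma \ref{lem:cut} give
\[
Q'+\frac\delta2\|U_x\|^2+\frac{|\beta|}2(1+\mu_2)a^2
\le\gamma\|V\|_\infty^2+\frac{|\beta|}2(1-d)\,c(t-\tau(t))^2.
\]
Multiply by $e^{-\sigma t}$ and integrate over $(0,T)$. On the left, use
$\int_0^Te^{-\sigma t}Q'\,dt\ge\sigma\int_0^Te^{-\sigma t}Q\,dt$ and
\eqref{eq:sigma}. On the right, use $e^{-\sigma t}\le e^{-\sigma(t-\tau(t))}$
and \eqref{eq:cv}. The result is
\[
(1+\mu_2)\|(U,a)\|_Y^2\le\|(V,c)\|_Y^2,
\]
so $\Gamma$ is a contraction of $Y$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

It remains to remove the truncation. For this we need the estimate of
\cite[Lemma 5.1]{CCGM2}, which we prove in the present notation.

\begin{lemma}\label{lem:cubic}
Every $U\in H_0^1(0,L)^2$ satisfies
$\langle F(U),(U^\sharp)_x\rangle\le K\|U\|\,\|U_x\|^2$.
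\end{lemma}

\begin{proof}
Expanding the product and integrating by parts,
\begin{align*}
\langle F(U),(U^\sharp)_x\rangle
&=\int_0^L\Big(\frac12\omega(\eta^2)_x+\frac16(\omega^3)_x\Big)dx
+\mu_1\int_0^L\Big(\frac32\eta\omega^2+\frac x2(\eta\omega^2)_x\Big)dx\\
&=\int_0^L\eta\Big(-\frac12\eta\omega_x+\mu_1\omega^2\Big)dx
\le\|\eta\|\Big(\frac12\|\eta\|_\infty\|\omega_x\|+\mu_1\|\omega\|_\infty\|\omega\|\Big).
\end{align*}
By \eqref{eq:sob}, the last bracket is at most
$\frac12(L/\pi)^{1/2}\|\eta_x\|\,\|\omega_x\|+\mu_1(L/\pi)^{3/2}\|\omega_x\|^2
\le K\|U_x\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\textit{Step 1. Uniqueness.}
Two solutions of \eqref{eq:KdV} on $[0,T]$ with the same data are bounded in
$X_0$. For large $R$ they solve the same truncated system, so they coincide by
Proposition \ref{pr:trunc}.

\medskip
\noindent\textit{Step 2. Weighted energy estimate.}
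Take $R=\delta/K$. By uniqueness, the solutions given by Proposition
\ref{pr:trunc} for different $T$ define one solution $(U,a)$ of the truncated
system on $[0,\infty)$. Let $t\ge0$ be such that $\|U\|\le R$ on $[0,t]$. Then
$F_R(U)=F(U)$ there, and \eqref{eq:key} and Lemma \ref{lem:cubic} yield
\begin{equation}\label{eq:diff}
Q'+\lambda Q+(\delta-K\|U\|)\|U_x\|^2+\frac{|\beta|}2(1+\mu_2)a^2
\le\frac{|\beta|}2(1-d)a_\tau^2\qquad\text{a.e. on }(0,t).
\end{equation}
Since $e^{\lambda s}\le(1+\mu_2)e^{\lambda(s-\tau(s))}$ by \eqref{eq:lambda},
inequality \eqref{eq:cv} gives
\[
(1-d)\int_0^te^{\lambda s}a_\tau^2\,ds
\le(1+\mu_2)\int_{-\tau(0)}^{t-\tau(t)}e^{\lambda s}a^2\,ds.
\]
Integrating \eqref{eq:diff} against $e^{\lambda s}$, we therefore obtain
\begin{multline*}
e^{\lambda t}Q(t)+\frac{|\beta|}2(1+\mu_2)\int_{t-\tau(t)}^te^{\lambda s}a^2\,ds
+\int_0^te^{\lambda s}(\delta-K\|U\|)\|U_x\|^2\,ds\\
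\le Q(0)+\frac{|\beta|}2(1+\mu_2)\int_{-\tau(0)}^0e^{\lambda s}h_0^2\,ds.
\end{multline*}
In the first integral $(1+\mu_2)e^{\lambda s}\ge e^{\lambda t}$, and in the last
one $e^{\lambda s}\le1$. With \eqref{eq:Q}, this proves
\begin{equation}\label{eq:final}
(1-\mu_1L)e^{\lambda t}E(t)+\int_0^te^{\lambda s}(\delta-K\|U\|)\|U_x\|^2\,ds
\le(1+\max\{\mu_1L,\mu_2\})E(0).
\end{equation}

\noindent\textit{Step 3. Removal of the truncation.}
The integrand in \eqref{eq:final} is nonnegative. Hence the bound $\|U\|\le R$
on $[0,t]$ implies
\begin{equation}\label{eq:dec}
E(t)\le\zeta E(0)e^{-\lambda t},\qquad \|U(t)\|\le\sqrt{2\zeta E(0)}=\theta R<R.
\end{equation}
The function $\|U(\cdot)\|$ is continuous and $\|U_0\|\le\sqrt{2E(0)}<R$. By
\eqref{eq:dec}, there is no first time at which it reaches $R$. Thus $(U,a)$
solves \eqref{eq:KdV} on $[0,\infty)$, and \eqref{eq:final} and \eqref{eq:dec}
hold for every $t\ge0$. Finally $\delta-K\|U\|\ge\delta(1-\theta)$, so
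\eqref{eq:final} gives
\[
\int_0^\infty e^{\lambda t}\|U_x\|^2\,dt
\le\frac{(1+\max\{\mu_1L,\mu_2\})E(0)}{\delta(1-\theta)}.
\]
This and \eqref{eq:dec} imply \eqref{eq:mest}.
\end{proof}

\section{Mild solutions and concluding remarks}\label{sec:end}

\subsection{The two notions of solution agree}

The proof of Theorem \ref{th:main} is complete, and we now translate it into the
language of \cite{CCGM2}. Assume, as is done there, that
$\tau\in W^{2,\infty}_{\rm loc}([0,\infty))$ and $\inf\tau>0$. Set
$H=X_0\times L^2(0,1)$ and $Z_0(\rho)=h_0(-\tau(0)\rho)$. A \emph{mild solution}
is a pair $(U,z)\in C([0,T];H)$ with $U\in B_T$ and
\begin{equation}\label{eq:duh}
(U,z)(t)=S(t,0)(U_0,Z_0)-\int_0^tS(t,s)\,(G_x(s),0)\,ds,\qquad G=F(U).
\end{equation}
Here $S$ is the evolution system of \eqref{eq:lin} with $G=0$ and
$b=z(\cdot,1)$, coupled to
\begin{equation}\label{eq:tr}
\tau z_t+(1-\dot\tau\rho)z_\rho=0\quad(0<\rho<1),\qquad z(t,0)=\eta_x(t,L).
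\end{equation}
We use only the facts from Kato's theory that give \eqref{eq:duh} its meaning
(\cite{Kato}; see \cite[Theorem 2.2]{CCGM1}). The operators $S(t,s)$ are
strongly continuous and uniformly bounded for $0\le s\le t\le T$. If the initial
state lies in the common domain $\mathcal Z$ of the generators, which is dense
in $H$, and $G\in C_c^\infty((0,T)\times(0,L))^2$, then the right side of
\eqref{eq:duh} is a classical solution of the coupled system with source $-G_x$.

\begin{proposition}\label{pr:mild}
Under these additional assumptions on $\tau$, the mild solutions are exactly the
pairs $(U,z)$ with $z(t,\rho)=a(t-\tau(t)\rho)$, where $(U,a)$ solves
\eqref{eq:KdV} in the sense of Definition \ref{def:sol}. In particular,
$E(t)=\frac12\|U(t)\|^2+\frac{|\beta|}2\tau(t)\int_0^1z(t,\rho)^2\,d\rho$.
\end{proposition}

\begin{proof}
Consider the delayed linear problem, namely \eqref{eq:lin} with $G$ given and
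$b=a_\tau$. By \eqref{eq:key2} and \eqref{eq:cv}, its solutions satisfy
\begin{equation}\label{eq:dl}
Q(t)+\int_0^t\Big(\frac\delta2\|U_x\|^2+\frac{|\beta|\mu_2}2a^2\Big)ds
\le Q(0)+\frac{|\beta|}2\int_{-\tau(0)}^0h_0^2\,ds+\frac9{2\delta}\int_0^t\|G\|^2\,ds,
\end{equation}
so they are determined by $(U_0,h_0,G)$.

Fix any $U\in B_T$, put $G=F(U)$, and call $(\widetilde U,\tilde z)$ the right
side of \eqref{eq:duh}. Since $\|G_x\|\le2\|U\|_\infty\|U_x\|$, we have
$G\in L^2(0,T;X_0)\cap L^1(0,T;H_0^1(0,L)^2)$. Approximate $G$ in this space by
test functions, and $(U_0,Z_0)$ in $H$ by states $(U_0^n,Z_0^n)\in\mathcal Z$.
The corresponding classical solutions $(U^n,z^n)$ tend to
$(\widetilde U,\tilde z)$ in $C([0,T];H)$.

By \eqref{eq:tr}, $z^n$ is constant along the level curves of $t-\tau(t)\rho$.
Thus $z^n(t,\rho)=a^n(t-\tau(t)\rho)$, where $a^n=\eta^n_x(\cdot,L)$ is extended
by the history $Z_0^n(-\,\cdot/\tau(0))$. So $(U^n,a^n)$ solves the delayed
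linear problem with the approximate data. By \eqref{eq:dl}, applied to
differences, it converges in $B_T\times L^2(0,T)$ to a pair
$(\widetilde U,\tilde a)$. By \eqref{eq:cv} and Proposition \ref{pr:lin}, this
pair is the solution of the delayed linear problem with data $(U_0,h_0,G)$.
Moreover, $\tilde z(t,\rho)=\tilde a(t-\tau(t)\rho)$.

If $(U,z)$ is a mild solution, then $(\widetilde U,\tilde z)=(U,z)$, so
$(U,\tilde a)$ solves \eqref{eq:KdV}. Conversely, if $(U,a)$ solves
\eqref{eq:KdV}, then $(U,a)=(\widetilde U,\tilde a)$ by \eqref{eq:dl}, so
$(U,\tilde z)$ is a mild solution.
\end{proof}

\subsection{Final comments}

\begin{enumerate}
\item The margin $1+\mu_2$ in \eqref{eq:key} serves two purposes. It supplies
the contraction factor $(1+\mu_2)^{-1/2}$, and it pays for the variation
$e^{\lambda M}$ of the weight across one delay interval. No functional of the
delayed state has to be differentiated.

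\item The smallness of $E(0)$ is used only to remove the truncation. In
particular, the uniqueness argument applies to data of any size. We make no
claim about global existence for \eqref{eq:KdV} with large data, or about
lengths $L\ge\sqrt3\pi$.
\end{enumerate}

\end{document}
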